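# The long-time limit of the spectral distribution under polynomial and some rational Krylov time stepping

Claude

*Autonomous unpublished manuscript*

## Abstract

The flow $u\mapsto \mathrm e^{-\mathrm itA}u$ of a bounded self-adjoint operator conserves the spectral distribution of $u$. We ask what becomes of this distribution when a Krylov approximation of dimension $m$ is applied indefinitely with step size $\tau$, in exact arithmetic. Let $[a,b]$ contain the spectrum.

For the Lanczos method with even $m$ and $m\tau(b-a)\le 1/3$, the distribution converges to a discrete limit which, after merging neighbouring pairs of atoms, satisfies the Chebyshev-Markov-Stieltjes inequalities for the initial distribution. As $\tau\to0$, this limit tends to a Gauss formula ($m\equiv0 \bmod 4$) or a Gauss-Lobatto formula ($m\equiv2\bmod 4$) of the initial distribution, or to the analogue of that formula on the support if the support is not an interval. Under a nondegeneracy condition, corresponding small-step results hold for rational Krylov subspaces with poles scaled by $1/\tau$, and for representations with a preassigned eigenvalue to the left or right of the spectrum.

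For real poles outside $[a,b]$, including the polynomial case, the distribution converges to at most $m$ atoms whenever $\tau(b-a)<2\pi(m-1)$, and this bound is sharp. For the Lanczos method with $\tau(b-a)\le m/100$, it nevertheless stays within Wasserstein distance $C(b-a)/m$ of the initial distribution for all times, which is the optimal order.

*Keywords: Chebyshev-Markov-Stieltjes inequalities, Lanczos method, rational Krylov subspaces, Schrödinger equation, long-time behaviour, Gaussian quadrature*

*2020 MSC: 65F60, 65D32, 65P10, 42C05, 44A60*

## 1 Introduction and historical context

Let $A$ be a Hermitian matrix, or more generally a bounded self-adjoint operator, and let $u_0$ be a unit vector. Krylov time stepping computes $u_{k+1}\approx \mathrm e^{-\mathrm i\tau A}u_k$ in an $m$-dimensional Krylov subspace built from $u_k$. We write $\mu_k$ for the spectral measure of $u_k$ and $\alpha_k$ for its distribution function. The exact flow would give $\alpha_k=\alpha_0$. Our subject is the behaviour of $\alpha_k$ as $k\to\infty$.

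### 1.1 Historical context and previous works

Lanczos time stepping for the Schrödinger equation goes back to Park and Light [PL86]. It conserves mass and energy, see [Lu08, Section III.2], and its local error is well understood [Sa92, HL97, JAK20]. For rational Krylov approximations we refer to [Gu13]. Adding up local errors bounds $\alpha_k-\alpha_0$, but gives no information once their sum is of order one.

The Separation Theorem of Chebyshev-Markov-Stieltjes (CMS Theorem) compares a distribution function with the accumulated weights of its Gaussian quadrature formulae [Sz75, Section 3.41]. Jawecki [Ja22] studies this theorem for a single polynomial or rational Krylov subspace. He also introduces quasi-orthogonal residual (qor-) Krylov approximations, in which one eigenvalue of the representation is preassigned, and notes as an advantage that they conserve the mass of $\mathrm e^{-\mathrm itA}u$. Mass is only the zeroth moment of the distribution studied in [Ja22]. This suggests asking what these approximations do to the rest of it, and whether a separation theorem survives infinitely many steps. We are not aware of published work on this question.

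The closest precedent concerns a different iteration. Akaike [Ak59] and Forsythe [Fo68] viewed restarted gradient methods as maps on spectral measures, and used monotone quantities and orthogonal polynomials to show that accumulation points have few atoms. See [AEEG08] for a related iteration for matrix functions, [FLT23] for a modern account, and [CST26] for the recent resolution of Forsythe's convergence conjecture. We borrow this point of view.

The limits we find are the principal representations of classical moment theory [KS53, KN77]; for their form on a discrete set see [Pr90]. Their orientation is decided by the E-polynomial of Runge-Kutta stability theory [HW96, Section IV.3]. Its dependence on $m \bmod 4$ for Taylor polynomials is classical.

### 1.2 Applications

The results indicate which conserved quantities can be trusted in a very long Krylov propagation. In the setting of Theorem 4.1, expectation values of Lipschitz functions of $A$ remain accurate to order $1/m$ forever. In contrast, the populations of all but $m$ eigenvalues tend to zero, and monitoring mass and energy does not reveal this. The effect is slow: it needs accumulated local errors of order one, and Theorem 5.6 identifies its time scale for small steps. Rounding errors are not considered.

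### 1.3 Main contributions and overview

Let $[a,b]$ contain the support of $\mu_0$. A preassigned eigenvalue is always an endpoint of $[a,b]$ outside this support.

- **Structure of the limit.** For small steps, poles scaled by $1/\tau$, and a nondegeneracy condition, we show that the limit of $\mu_k$ has the node pattern of a Gauss, Radau or Lobatto formula. After merging neighbouring pairs of atoms, it satisfies the CMS inequalities for $\alpha_0$ with no error term (Theorem 5.5). The step restriction is independent of $u_0$ and of the spacing of the eigenvalues. For the Lanczos method with even $m$, the condition $m\tau(b-a)\le1/3$ suffices.
- **Identification of the limit.** In the same setting, the limit tends to the corresponding quadrature formula of $\mu_0$ as $\tau\to0$, and we determine the slow evolution of $\mu_k$ (Theorem 5.6). Polynomial subspaces of odd dimension are degenerate. For them we obtain a node pattern and nearly conserved moments (Theorem 5.3), but do not identify the limit.
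- **Bounds for all times.** For the Lanczos method with $m\ge80$ and $\tau(b-a)\le m/100$, the moments up to order $m/16$ are conserved for all times up to an exponentially small error. Hence $\|\alpha_k-\alpha_0\|_{L^1}\le C(b-a)/m$ for all $k$, which is the optimal order (Theorem 4.1).
- **The sharp range of convergence.** For arbitrary real or infinite poles outside $[a,b]$, the measures $\mu_k$ converge to a measure with at most $m$ atoms if $\tau(b-a)<2\pi(m-1)$. The constant cannot be increased (Theorem 3.1).

Section 2 derives the identity on which all proofs rest. Sections 3, 4 and 5 treat successively smaller step sizes, and Section 6 gives examples in closed form. Two technical estimates are proved in the appendices.

## 2 Krylov time stepping and orthogonal polynomials

The measure $\mu_k$ is defined by $(u_k,F(A)u_k)=\int F\,\mathrm d\mu_k$, and $\alpha_k(\lambda)=\mu_k((-\infty,\lambda])$. We put
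$$\Lambda=\operatorname{supp}\mu_0\subset[a,b],\qquad \lambda_-=\min\Lambda,\qquad\lambda_+=\max\Lambda .$$
Convergence of measures means weak convergence. For a matrix this is convergence of the squared moduli of the spectral coefficients. We write $\Pi_j$ for the polynomials of degree at most $j$, $F[x_0,\dots,x_j]$ for divided differences, and $\bar F(z)=\overline{F(\bar z)}$.

Fix $m\ge2$ and $\tau>0$, and let $f(\lambda)=\mathrm e^{-\mathrm i\tau\lambda}$. Fix poles $s_1,\dots,s_{m-1}\in(\mathbb C\cup\{\infty\})\setminus[a,b]$, and let $q$ be a polynomial whose zeros are the finite poles. If $U$ is an orthonormal basis of $\{r(A)u_k: r\in\Pi_{m-1}/q\}$, one step reads
$$u_{k+1}=Uf(S)U^*u_k .$$
We consider two choices of the Hermitian matrix $S$, and attach to each an integer $d$ and a polynomial $\omega$.

- For the *Rayleigh quotient* $S=U^*AU$, let $d=m$ and $\omega=1$. The case $q=1$ is called the *Lanczos method*.
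- For the *qor-representation* of [Ja22, Section 3] with preassigned eigenvalue $\xi\in\{a,b\}\setminus\Lambda$, let $d=m-1$. Let $\omega=\lambda-a$ if $\xi=a$, and $\omega=b-\lambda$ if $\xi=b$.

In all cases $\omega>0$ on $\Lambda$. Its leading coefficient is denoted by $\omega_\infty=\pm1$. We assume throughout that $\Lambda$ has more than $d$ points.

We use two known facts [Ja22, Sections 2 and 3], whose proofs involve only the spectral measure. First, the eigenvalues of $S$ are the zeros of $\omega\chi$, where
$$\chi(\lambda)=\prod_{j=1}^d(\lambda-\theta_j),\qquad \int \chi\,w\,\frac{\omega\,\mathrm d\mu_k}{|q|^2}=0\quad\text{for } w\in\Pi_{d-1},\tag{2.1}$$
and $\theta_j\in[\lambda_-,\lambda_+]$. Second, $Ur(S)U^*u_k=r(A)u_k$ for $r\in\Pi_{m-1}/q$. Consequently,
$$u_{k+1}=r(A)u_k,\qquad \mathrm d\mu_{k+1}=|r|^2\,\mathrm d\mu_k,\qquad r=p/q,\tag{2.2}$$
where $p\in\Pi_{m-1}$ interpolates $qf$ at the zeros of $\omega\chi$. If $\mu_k$ has at most $d$ points of support, the step is exact (lucky breakdown). This case is covered by (2.1) and (2.2) if the $\theta_j$ list these points, with repetitions if necessary.

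By Hermite interpolation, $p$ is defined for every $\theta\in[a,b]^d$ and depends smoothly on $\theta$. Since $f\bar f=1$, there is a real polynomial $g\in\Pi_{m-2}$, also smooth in $\theta$, with
$$p\bar p-q\bar q=\omega\chi g .\tag{2.3}$$
With the nodes $\theta$ of step $k$, we define
$$\mathrm d\nu_k=\frac{\omega\chi^2}{|q|^2}\,\mathrm d\mu_k,\qquad h_k=\nu_k(\mathbb R),\qquad \Delta_kF=\int F\,\mathrm d(\mu_{k+1}-\mu_k).$$
Our assumption on $\Lambda$ gives $h_0>0$.

**Proposition 2.1.** *For $F\in C^d[a,b]$,*
$$\Delta_kF=\int (gF)[\theta_1,\dots,\theta_d,\lambda]\,\mathrm d\nu_k(\lambda).\tag{2.4}$$

*Proof.* By (2.2) and (2.3), $\Delta_kF=\int gF\,\chi\,\omega|q|^{-2}\mathrm d\mu_k$. Newton's interpolation formula gives $gF=w+\chi\cdot(gF)[\theta,\cdot]$ with $w\in\Pi_{d-1}$. The term with $w$ vanishes by (2.1). ∎

Since $\deg g\le m-2$, this recovers conservation of mass and, for the Rayleigh quotient, of the energy $\int\lambda\,\mathrm d\mu_k$.

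**Proposition 2.2.** *Suppose that a real function $L\in C^d[a,b]$ satisfies $(gL)[\theta,\lambda]\ge1$ for all $(\theta,\lambda)\in[a,b]^{d+1}$. Then $\sum_kh_k\le\max L-\min L$, and $\mu_k$ converges to a probability measure $\mu_\infty$ carried by at most $d$ points of $\Lambda$.*

*Proof.* By (2.4), $h_k\le\Delta_kL$, and the sum telescopes. For each polynomial $F$, (2.4) and compactness give $|\Delta_kF|\le C_Fh_k$. Thus all moments converge, and $\mu_k$ converges to a probability measure $\mu_\infty$ on $\Lambda$.

Along a subsequence the polynomials $\chi$ converge to a monic $\chi_*$ of degree $d$. Since $h_k\to0$, we get $\int\omega\chi_*^2|q|^{-2}\mathrm d\mu_\infty=0$. So $\mu_\infty$ is carried by the zeros of $\chi_*$. ∎

## 3 Convergence for real poles

**Theorem 3.1.** *Let all poles be real or infinite.*

1. *If $\tau(b-a)<2\pi(m-1)$, then $\mu_k$ converges to a measure carried by at most $d$ points of $\Lambda$.*
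2. *If $\tau(b-a)>2\pi(m-1)$, there are pairs $(A,u_0)$ for which $\Lambda\subset(a,b)$ has arbitrarily many points and $\mu_k=\mu_0$ for all $k$.*

For the Lanczos method, (2.4) gives $\Delta_k\lambda^2=|f[\theta_1,\dots,\theta_m]|^2h_k$, so the energy variance never decreases. This divided difference can vanish for large steps. We therefore combine several test functions by the following observation.

**Proposition 3.2.** *Let $\phi_1,\dots,\phi_J$ be continuous real functions on a compact set $X$. Suppose that at every point some $\phi_j$ is nonzero, and that the first nonzero one is positive. Then a linear combination of the $\phi_j$ is at least $1$ on $X$.*

*Proof.* The case $J=1$ is clear. By induction, a combination $\phi$ of $\phi_2,\dots,\phi_J$ is positive on the compact set $\{\phi_1=0\}$. We have $\phi_1\ge0$ on $X$, and $\phi_1$ has a positive lower bound on the compact set $\{\phi\le0\}$. Hence $K\phi_1+\phi>0$ on $X$ for large $K$, and it remains to rescale. ∎

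*Proof of Theorem 3.1.* (1) Take $q$ real. For a pole $s$ of multiplicity $\kappa$ and $j=0,\dots,\kappa-1$, define
$$F_{s,j}(\lambda)=\omega(s)\,|\lambda-s|^{-2j-1}\quad(s\ne\infty),\qquad F_{\infty,j}(\lambda)=\omega_\infty\lambda^{2j+2-m+d},$$
and let $\phi_{s,j}(\theta,\lambda)=(gF_{s,j})[\theta,\lambda]$.

For $z\notin[a,b]$, the function $g(x)/(x-z)$ differs from $g(z)/(x-z)$ by a polynomial in $x$ of degree less than $d$. Therefore
$$\Big(\frac{g}{\cdot-z}\Big)[\theta,\lambda]=\frac{g(z)}{\chi(z)(\lambda-z)}=\frac{p(z)\bar p(z)-q(z)^2}{\omega(z)\chi(z)^2(\lambda-z)}.\tag{3.1}$$

Let $s$ be finite. The coefficient of $(z-s)^i$ on the left of (3.1) is $(g\,(\cdot-s)^{-i-1})[\theta,\lambda]$. If $p=p_0(z-s)^j+\cdots$ with $p_0\ne0$ and $j<\kappa$, comparison with the right-hand side gives
$$\phi_{s,0}=\dots=\phi_{s,j-1}=0,\qquad \phi_{s,j}=\frac{|p_0|^2}{\chi(s)^2|\lambda-s|}>0 .$$
If $p$ vanishes to order at least $\kappa$ at $s$, then all $\phi_{s,j}$ vanish.

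Let $s=\infty$, so that $\kappa=m-1-\deg q$. The coefficient of $z^{-i-1}$ on the left of (3.1) is $-(gx^i)[\theta,\lambda]$. If $p$ has leading term $p_0z^{m-1-j}$ with $j<\kappa$, the right-hand side has leading term $-\omega_\infty|p_0|^2z^{-(2j+2-m+d)-1}$. Thus
$$\phi_{\infty,0}=\dots=\phi_{\infty,j-1}=0,\qquad\phi_{\infty,j}=|p_0|^2>0 .$$
If $\deg p\le\deg q$, then all $\phi_{\infty,j}$ vanish.

List these families one after another. At each $(\theta,\lambda)$ the first nonzero member, if there is one, is positive. If all members vanish, then $r=p/q$ has no pole on the Riemann sphere and is constant. Since $f'$ has no zeros, the $m$ interpolation nodes are then distinct, and they are congruent modulo $2\pi/\tau$. This contradicts $\tau(b-a)<2\pi(m-1)$.

Proposition 3.2 now provides a combination $L$ of the $F_{s,j}$ to which Proposition 2.2 applies.

(2) Choose $m$ points with spacing $2\pi/\tau$. For the Rayleigh quotient let all of them lie in $(a,b)$. In the qor case let one be $\xi$ and the others lie in $(a,b)$. Denote those in $(a,b)$ by $\theta_1,\dots,\theta_d$.

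The map from the nodes and weights of $\sum_{j=1}^d c_j\delta_{x_j}$ to its moments of order less than $2d$ is a local diffeomorphism at $\sum\delta_{\theta_j}$, because its Jacobian is a confluent Vandermonde matrix. Let $\rho$ be any finite positive measure with compact support in $(a,b)$. For small $t>0$ we can therefore find $c_j>0$ and $x_j\in(a,b)$ such that $t\rho+\sum c_j\delta_{x_j}$ shares these moments with $\sum\delta_{\theta_j}$.

Multiply this measure by $|q|^2/\omega$ and normalize it to obtain $\mu_0$. Then (2.1) holds with the chosen $\theta_j$. So $r$ is a constant of modulus one, and $\mu_1=\mu_0$. Finally take $u_0=1$, and let $A$ be multiplication by $\lambda$ on $L^2(\mu_0)$. ∎

**Remark 3.3.** We may include $\tau$ among the variables in Proposition 3.2. Part (1) therefore remains true for arbitrary, possibly adaptive, step sizes $\tau_k$ in a compact subset of $(0,2\pi(m-1)/(b-a))$.

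## 4 Bounds for all times for the Lanczos method

Although only $m$ atoms survive, the coarse shape of the distribution is never lost. The next theorem allows step sizes proportional to $m$, the scaling in which the Lanczos approximation converges superlinearly [HL97]. The constants are not optimized.

**Theorem 4.1.** *Consider the Lanczos method with $m\ge80$ and $\tau(b-a)\le m/100$, and let $n=\lceil m/16\rceil$. For all $0\le k\le\infty$ and all real $F\in\Pi_n$,*
$$\Big|\int F\,\mathrm d(\mu_k-\mu_0)\Big|\le2\Big(\frac{55\,\tau(b-a)}{m}\Big)^{n}\max_{[a,b]}|F| .\tag{4.1}$$
*Moreover, with an absolute constant $C$,*
$$\int_a^b|\alpha_k-\alpha_0|\,\mathrm d\lambda\le C\,\frac{b-a}{m},\qquad 0\le k\le\infty.\tag{4.2}$$

For $m<80$, (4.2) holds trivially with $C=80$. Its order is optimal. Indeed, if $\mu_0$ is uniform on $[a,b]$, every measure carried by $m$ points has Wasserstein distance at least $(b-a)/(4m)$ from $\mu_0$, and Theorem 3.1 applies.

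An affine change of $A$, with the corresponding change of $\tau$, alters $u_k$ only by a phase. For the proof we thus assume
$$[a,b]=[-1,1],\qquad \tau\le m/200,\qquad R:=m/\tau\ge200 .$$
The local error $\eta_k=\|f(A)u_k-u_{k+1}\|$ satisfies $\eta_k^2=\int|f-p|^2\mathrm d\mu_k$. For an entire function $F$ we set
$$\|F\|_*=\max_{|w|=1}\mathrm e^{-m(1-|\operatorname{Im}w|)}|F(Rw)| .$$

**Proposition 4.2.** *If $F$ is entire and real on the real axis, then*
$$\Big|\Delta_kF-\int F\,|f-p|^2\,\mathrm d\mu_k\Big|\le\tfrac14\,\mathrm e^{m/10}\,\|F\|_*\,\eta_k^2 .$$

*Proof.* Let $D(z)=\mathrm e^{\mathrm i\tau z}f[\theta,z]$. Then $\mathrm e^{\mathrm i\tau z}p=1-\chi D$, and hence
$$g=\chi D\bar D-D-\bar D .\tag{4.3}$$
It follows that
$$(gF)[\theta,\lambda]=|D(\lambda)|^2F(\lambda)-2\operatorname{Re}\,(DF)[\theta,\lambda].\tag{4.4}$$
The Hermite-Genocchi formula (A.1) gives $|D(z)|\le\mathrm e^{\tau|\operatorname{Im}z|}\tau^m/m!$. By Cauchy's formula for divided differences on the circle $|z|=R$,
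$$|(DF)[\theta,\lambda]|\le\frac{R\,\mathrm e^m}{(R-1)^{m+1}}\,\frac{\tau^m}{m!}\,\|F\|_*\le \mathrm e\sqrt m\,\mathrm e^{2\tau}\Big(\frac{\tau^m}{m!}\Big)^2\|F\|_* .$$
Here we used $m!\le\mathrm e\sqrt m\,(m/\mathrm e)^m$ and $(1-1/R)^{-m-1}\le\mathrm e^{2\tau}$.

Proposition A.1 gives $|D(\lambda)|\ge\mathrm e^{-2\tau}\tau^m/m!$ on $[-1,1]$. The last term in (4.4) therefore has modulus at most $6\sqrt m\,\mathrm e^{6\tau}\|F\|_*|D(\lambda)|^2$. For $m\ge80$ and $\tau\le m/200$ we have $6\sqrt m\,\mathrm e^{6\tau}\le\mathrm e^{m/10}/4$. Now integrate (4.4) against $\nu_k$ and use $|D|^2\mathrm d\nu_k=|f-p|^2\mathrm d\mu_k$. ∎

*Proof of Theorem 4.1.* We use a function which is very close to $1$ on $[-1,1]$ but has small norm $\|\cdot\|_*$, namely
$$H(z)=\mathrm e^{y}\sum_{j=0}^{n-1}\frac{(-y)^j}{j!},\qquad y=\frac{mz^2}{4R^2}.$$
For $z=Rw$ with $|w|=1$ and $t=|\operatorname{Im}w|$,
$$\operatorname{Re}y-m(1-t)=-\frac m4-\frac m2(1-t)^2\le-\frac m4 .$$
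Since $n-1<m/16$, we also have $\sum_{j<n}(m/4)^j/j!\le(4\mathrm e)^{m/16}$. Thus
$$\|H\|_*\le\mathrm e^{-m/4}(4\mathrm e)^{m/16}\le\mathrm e^{-m/10}.$$
On $[-1,1]$ we have $0\le y\le4n/R^2$, and Taylor's theorem gives
$$|H-1|\le\mathrm e^{y}\,\frac{y^n}{n!}\le\Big(\frac{11}{R^2}\Big)^n\le\frac14 .$$
Proposition 4.2 now yields $\Delta_kH\ge\eta_k^2/2$. Summing over $k$,
$$\sum_{k\ge0}\eta_k^2\le4\Big(\frac{11}{R^2}\Big)^n.\tag{4.5}$$

Let $F\in\Pi_n$ be real with $|F|\le1$ on $[-1,1]$. Bernstein's growth estimate $|F(z)|\le(|z|+\sqrt{|z|^2+1})^n$ gives $\|F\|_*\le(2.01R)^n$. As $\mathrm e^{m/10}\le\mathrm e^{1.6n}$ and $2.01\,\mathrm e^{1.6}<10$, Proposition 4.2 shows
$$|\Delta_kF|\le\big(1+\tfrac14(10R)^n\big)\eta_k^2\le\tfrac12(10R)^n\eta_k^2 .$$
With (4.5) we obtain $\sum_k|\Delta_kF|\le2(110/R)^n$. This is (4.1).

The left-hand side of (4.2) is the supremum of $\int G\,\mathrm d(\mu_k-\mu_0)$ over $1$-Lipschitz functions $G$ with $G(0)=0$. By Jackson's theorem, each such $G$ is within $C_0/n$ of a real polynomial in $\Pi_n$, with $C_0$ absolute. The supremum is therefore at most $2C_0/n+2(1+C_0/n)\,0.55^n$. ∎

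## 5 A separation theorem for the long-time limit

### 5.1 Node patterns and the E-polynomial

Let $n\ge1$ and $\varepsilon=\pm1$. We say that a probability measure on $\Lambda$ is *of type $(n,\varepsilon)$* if it is carried by the zeros of a polynomial
$$\Omega(\lambda)=\prod_{j=1}^n(\lambda-z_j),\qquad\lambda_-\le z_1\le\dots\le z_n\le\lambda_+,\qquad\varepsilon\,\Omega\le0\ \text{ on }\Lambda .\tag{5.1}$$
The sign condition says that $\Lambda$ avoids every second interval between the zeros. This arranges the $z_j$ in groups:

| $n$ | $\varepsilon$ | groups | pattern |
|---|---|---|---|
| even | $-1$ | $(z_1,z_2),\dots,(z_{n-1},z_n)$ | Gauss |
| even | $+1$ | $z_1=\lambda_-,\ (z_2,z_3),\dots,(z_{n-2},z_{n-1}),\ z_n=\lambda_+$ | Lobatto |
| odd | $-1$ | $z_1=\lambda_-,\ (z_2,z_3),\dots,(z_{n-1},z_n)$ | left Radau |
| odd | $+1$ | $(z_1,z_2),\dots,(z_{n-2},z_{n-1}),\ z_n=\lambda_+$ | right Radau |

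No point of $\Lambda$ lies strictly between the members of a pair. If $\Lambda$ is an interval, the two members coincide. For a matrix, a pair carries mass on at most two neighbouring points of $\Lambda$.

In this section the poles are $s_j=\sigma_j/\tau$, with fixed $\sigma_j\in(\mathbb C\cup\{\infty\})\setminus\{0\}$ which need not be real. Let $Q(x)=\prod_j(1-x/\sigma_j)$, and let $P\in\Pi_{m-1}$ be the Taylor polynomial of $Q(x)\mathrm e^{-\mathrm ix}$ at $0$. We assume that $E=P\bar P-Q\bar Q$ is not identically zero. Then
$$E(x)=c\,x^{m+v}+O(x^{m+v+1}),\qquad c\ne0,\quad0\le v\le m-2 .\tag{5.2}$$
We call the method *regular* if $v=0$, and we put
$$\varepsilon=\omega_\infty\operatorname{sign}c,\qquad M=d+v,\qquad N=d-v\ge1,\qquad\varrho=\max(|a|,|b|).$$

**Remark 5.1.** For polynomial subspaces, $P=\sum_{j<m}(-\mathrm ix)^j/j!$ and $E'=-2x^{m-1}\operatorname{Re}\big((-\mathrm i)^m\bar P\big)/(m-1)!$ for real $x$. Hence
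$$v=0,\quad c=\frac{2(-1)^{m/2+1}}{m!}\quad(m\text{ even}),\qquad v=1,\quad c=\frac{2m(-1)^{(m+1)/2}}{(m+1)!}\quad(m\text{ odd}).$$
For the Lanczos method, type $(d,\varepsilon)$ is thus the Gauss pattern with $m/2$ groups if $m\equiv0\bmod4$, and the Lobatto pattern with $m/2+1$ groups if $m\equiv2\bmod4$. For the qor-representation with even $m$ it is a Radau pattern with $m/2$ groups.

**Remark 5.2.** If $\gamma$ is the coefficient of $x^m$ in $Q(x)\mathrm e^{-\mathrm ix}$, then $E=-2\operatorname{Re}\gamma\;x^m+O(x^{m+1})$. Regularity therefore means $\operatorname{Re}\gamma\ne0$. For the Shift-and-Invert subspace, $Q=(1-x/\sigma)^{m-1}$. For real $\sigma$, the number $\operatorname{Re}\gamma$ is a polynomial in $1/\sigma$ with a nonzero term of degree $m-2$. So all but finitely many real shifts are regular.

### 5.2 The structure of the limit

A function has *at least $j$ sign changes* if it takes nonzero values of alternating sign at $j+1$ increasing points.

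**Theorem 5.3.** *Assume (5.2). There are $\delta_0,C>0$, depending only on $m$ and the $\sigma_j$, such that the following statements hold for $\tau\varrho\le\delta_0$.*

1. *The measures $\mu_k$ converge to a measure $\mu_\infty$ which has at most $d$ atoms and is of type $(M,\varepsilon)$.*
2. *For $1\le k\le\infty$, the function $\alpha_0-\alpha_k$ has at least $N-1$ sign changes.*
3. *For $j<N$ and $k\le\infty$, we have $\big|\int\lambda^j\,\mathrm d(\mu_k-\mu_0)\big|\le C\varrho^j(\tau\varrho)^{N-j}$.*

*For the Lanczos method with even $m$, statements (1) and (2) hold whenever $m\tau(b-a)\le1/3$.*

Replacing $A$ by $\tau A$, we may assume $\tau=1$, $q=Q$ and $[a,b]\subset[-\delta,\delta]$, where $\delta$ is the original value of $\tau\varrho$. The following estimates are proved in Appendix B.

**Proposition 5.4.** *There are $\delta_0,c_0,C>0$, depending only on $m$ and the $\sigma_j$, such that the following holds for $\delta\le\delta_0$, $\theta\in[a,b]^d$ and $x\in[a,b]$.*

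- **(a)** *We have $|r|^2=\mathrm e^{\omega\psi}$ on $[a,b]$, where $\psi$ is real and $\varepsilon\psi^{(M)}\ge c_0$. The functions $\psi$ are analytic and uniformly bounded on a complex neighbourhood of $[a,b]$ independent of $\theta$.*
- **(b)** *If $F'=NG$, where $G$ is monic of degree $N-1$ with all zeros in $[a,b]$, then $\varepsilon\,(gF)[\theta,x]\ge c_0$.*
- **(c)** *We have $|(gx^j)[\theta,x]|\le C$ for $j<N$. If $v=0$, then also $|\psi(x)-\varepsilon|c|\chi(x)|\le C\delta^{d+1}$.*

*For the Lanczos method with even $m$, (a) and (b) hold whenever $b-a\le1/(3m)$.*

*Proof of Theorem 5.3.* By (b), Proposition 2.2 applies with $L=\varepsilon(x-a)^N/c_0$. Thus $\mu_k$ converges to a measure with at most $d$ atoms, and $\sum h_k\le(2\delta)^N/c_0$. Together with (2.4) and (c), this gives $|\int x^j\mathrm d(\mu_k-\mu_0)|\le C'\delta^N$ for $j<N$. Undoing the scaling proves (3). The rest of the proof uses only (a) and (b).

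*The type of $\mu_\infty$.* Let $\Psi_k$ be the average of the functions $\psi$ of the first $k$ steps. Then
$$\mathrm d\mu_k=\mathrm e^{k\omega\Psi_k}\,\mathrm d\mu_0 .$$
By (a) and Montel's theorem, a subsequence of $\Psi_k$ converges uniformly near $[a,b]$ to a function $\Psi$ with $\varepsilon\Psi^{(M)}\ge c_0$ on $[a,b]$.

If $\Psi(x)>0$ at some $x\in\Lambda$, the $\mu_k$-mass of a neighbourhood of $x$ tends to infinity along the subsequence, which is impossible. If $\Psi(x)<0$ at some $x\in\Lambda$, the mass of an open neighbourhood tends to zero, and so $x\notin\operatorname{supp}\mu_\infty$. Hence
$$\Psi\le0\ \text{ on }\Lambda,\qquad\Psi=0\ \text{ on }\operatorname{supp}\mu_\infty .\tag{5.3}$$

By Rolle's theorem, $\Psi$ has $j\le M$ zeros $z_1,\dots,z_j$ in $[\lambda_-,\lambda_+]$, counted with multiplicity. With $\Omega_0=\prod_{i\le j}(x-z_i)$ we have $\Psi=\Omega_0\cdot\Psi[z_1,\dots,z_j,\cdot]$. The second factor has a constant sign $\varepsilon'$ on $[\lambda_-,\lambda_+]$, and $\varepsilon'=\varepsilon$ if $j=M$. Define
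$$\Omega=\begin{cases}\Omega_0\,(x-\lambda_-)^{M-j},&\varepsilon'=\varepsilon,\\ \Omega_0\,(x-\lambda_-)^{M-j-1}(x-\lambda_+),&\varepsilon'=-\varepsilon.\end{cases}$$
On $[\lambda_-,\lambda_+]$, the polynomial $\varepsilon\Omega$ is $\Psi$ times a nonnegative continuous function. By (5.3), $\Omega$ satisfies (5.1) and vanishes on the support of $\mu_\infty$. This proves (1).

*The sign changes.* Let $\Phi=\alpha_0-\alpha_k$. For $G$ and $F$ as in (b), integration by parts and (2.4) give
$$\varepsilon N\int_a^bG\,\Phi\,\mathrm dx=\varepsilon\int F\,\mathrm d(\mu_k-\mu_0)\ge c_0h_0>0 .\tag{5.4}$$
Suppose that $\Phi$ has only $j\le N-2$ sign changes. Then there is a monic $G_0$ of degree $j$, with zeros in $[a,b]$, such that $G_0\Phi$ does not change sign. The integrals in (5.4) for
$$G=G_0\,(x-a)^{N-1-j}\qquad\text{and}\qquad G=G_0\,(x-a)^{N-2-j}(x-b)$$
cannot have the same strict sign. This contradiction proves (2). ∎

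### 5.3 The separation theorem

Let the method be regular, so that $M=N=d$. Choose a polynomial (5.1) for $\mu_\infty$, and let $\ell$ be the number of its groups. For $j=1,\dots,\ell$, let $y_j$ be the midpoint of the $j$-th group. Let $W_j$ be the $\mu_\infty$-mass of those points of this group which do not occur in an earlier group. If $\Lambda$ is an interval, then simply $\mu_\infty=\sum W_j\delta_{y_j}$.

The measures $\mu_0$ and $\mu_\infty$ need not have matching moments, so the classical CMS Theorem does not apply. Its conclusion holds nevertheless.

**Theorem 5.5 (A separation theorem for the long-time limit).** *Let the method be regular and $\tau\varrho\le\delta_0$, or let it be the Lanczos method with even $m$ and $m\tau(b-a)\le1/3$. Then $y_1<\dots<y_\ell$, all $W_j$ are positive, and*
$$\alpha_0(y_j)<W_1+\dots+W_j<\alpha_0(y_{j+1}-),\qquad j=1,\dots,\ell-1 .\tag{5.5}$$

*Proof.* Let $\tilde\alpha$ be the distribution function of $\sum W_j\delta_{y_j}$. Put $\Phi=\alpha_0-\alpha_\infty$ and $\tilde\Phi=\alpha_0-\tilde\alpha$. By Theorem 5.3(2), $\Phi$ alternates in sign at $d$ points.

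We first transfer these points to $\tilde\Phi$. The two functions agree outside the disjoint intervals $[z,z')$ formed by the pairs with $z<z'$. On such an interval $\Phi$ is constant, so the interval contains at most one of the $d$ points. If $y$ is its midpoint, then $\tilde\Phi(z)\ge\Phi(z)\ge\tilde\Phi(y)$. We replace the point by $z$ if $\Phi(z)>0$, and by $y$ if $\Phi(z)<0$. This gives $d$ points at which $\tilde\Phi$ alternates in sign.

Now we count where these points can lie.

- On each $[y_j,y_{j+1})$ the function $\tilde\Phi$ is nondecreasing. This interval contains at most two of the points, and if it contains two, their signs are $-,+$.
- On $(-\infty,y_1)$ we have $\tilde\Phi\ge0$. This interval contains at most one point, and none if the pattern begins with the unpaired point $\lambda_-$.
- On $[y_\ell,\infty)$ we have $\tilde\Phi\le0$. This interval contains at most one point, and none if the pattern ends with the unpaired point $\lambda_+$.

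These bounds add up to $2\ell$ minus the number of unpaired points, which equals $d$. Each bound is therefore attained. In particular $y_j<y_{j+1}$ and $\tilde\Phi(y_j)<0<\tilde\Phi(y_{j+1}-)$, which is (5.5). Positivity of the $W_j$ follows from (5.5) and $\sum W_j=1$. ∎

### 5.4 Gaussian quadrature formulae as limits

**Theorem 5.6.** *Let the method be regular, and fix $A$, $u_0$ and $[a,b]$.*

1. *There is exactly one measure $\mu_*$ of type $(d,\varepsilon)$ whose moments of order less than $d$ are those of $\mu_0$, and*
$$\lim_{\tau\to0}\ \lim_{k\to\infty}\mu_k=\mu_* .$$
*If $\Lambda$ is an interval, then $\mu_*$ is the Gauss, Gauss-Lobatto or Gauss-Radau formula of degree $d-1$ for $\mu_0$, according to the table in Subsection 5.1.*
2. *For each $t>0$ there is exactly one real monic polynomial $\Omega_t$ of degree $d$ such that $\mathrm e^{\varepsilon t\omega\Omega_t}\mathrm d\mu_0$ and $\mu_0$ have the same moments of order less than $d$. If $\tau\to0$ and $|c|\,k\tau^m\to t$, then*
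$$\frac{\mathrm d\mu_k}{\mathrm d\mu_0}\to\mathrm e^{\varepsilon t\omega\Omega_t}\quad\text{uniformly on }\Lambda .$$

*Proof.* (1) Every sequence $\tau\to0$ has a subsequence along which the measures $\mu_\infty$ and their polynomials (5.1) converge, say to $\mu_*$ and $\Omega$. Then $\varepsilon\Omega\le0$ on $\Lambda$ and $\int\Omega\,\mathrm d\mu_*=0$, so $\mu_*$ is of type $(d,\varepsilon)$. By Theorem 5.3(3) it has the required moments.

Let $\mu'$ be another such measure, with polynomial $\Omega'$. Since $\Omega-\Omega'\in\Pi_{d-1}$,
$$0\ge\varepsilon\int\Omega\,\mathrm d\mu'=\varepsilon\int(\Omega-\Omega')\,\mathrm d\mu'=\varepsilon\int(\Omega-\Omega')\,\mathrm d\mu_*=-\varepsilon\int\Omega'\,\mathrm d\mu_*\ge0 .$$
Thus both measures are carried by the at most $d$ zeros of $\Omega$. They share $d$ consecutive moments starting with the mass, and therefore coincide. This proves uniqueness and convergence.

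If $\Lambda$ is an interval, each pair is a single node. The resulting number of nodes, the prescribed endpoints and exactness of degree $d-1$ characterize the classical formulae.

(2) In the original variable, Proposition 5.4 gives $\log|r|^2=\varepsilon|c|\tau^m\omega\chi+O(\tau^{m+1})$ on $[a,b]$, uniformly over all steps. If $X_k$ denotes the average of the polynomials $\chi$ of the first $k$ steps, then
$$\log\frac{\mathrm d\mu_k}{\mathrm d\mu_0}=\varepsilon|c|\,k\tau^m\,\omega X_k+O(k\tau^{m+1}).$$
The $X_k$ are monic of degree $d$ with bounded coefficients. By Theorem 5.3(3), each of their accumulation points has the property required of $\Omega_t$.

If $\Omega$ and $\Omega'$ both have this property, then
$$\int(\Omega-\Omega')\big(\mathrm e^{\varepsilon t\omega\Omega}-\mathrm e^{\varepsilon t\omega\Omega'}\big)\,\mathrm d\mu_0=0 .$$
On $\Lambda$ the integrand has sign $\varepsilon$ wherever $\Omega\ne\Omega'$. Hence $\Omega=\Omega'$ on $\Lambda$, which has more than $d$ points. This gives uniqueness, and with it convergence. ∎

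In particular, for a regular method the distribution changes by an amount of order one within about $\tau^{-m}$ steps. This is the fastest rate that a local error of order $\tau^m$ permits.

## 6 Illustrations

**Two Lanczos vectors.** Let $A$ be a matrix, $m=2$ and $\tau(\lambda_+-\lambda_-)<2\pi$. Here $|p|^2=1+|f[\theta_1,\theta_2]|^2\chi$, so the weights of $\lambda_\pm$ never decrease. By Theorem 3.1 no other weight survives. Conservation of energy then shows that $\mu_\infty$ is exactly the two-point Lobatto formula of $\mu_0$.

**A uniform distribution.** Let $\mu_0$ be uniform on $[-1,1]$, and apply the Lanczos method with $\tau\le1/(6m)$. For $m=4$ the limit has exactly two atoms, which tend to $\pm1/\sqrt3$ as $\tau\to0$. For $m=6$ it has exactly three atoms, two of them at $\pm1$, and it tends to Simpson's rule $\frac16\delta_{-1}+\frac23\delta_0+\frac16\delta_1$.

**A discrete spectrum.** Let $A=\operatorname{diag}(-2,-1,0,1,2)$ with equal initial weights, and apply the Lanczos method with $m=4$. The polynomial $(\lambda^2-1)(\lambda^2-4)$ shows that $\mu_*$ has the weights $(\frac16,\frac13,0,\frac13,\frac16)$. Each Gauss node $\pm\sqrt2$ is split between its two neighbouring eigenvalues. Since $\mu_\infty$ has at most four atoms, the eigenvalue $0$ is lost completely for every sufficiently small $\tau$.

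**A complex pole.** Theorem 3.1 does not extend to all nonreal poles. Let $\mu_0$ be symmetric about $0$, and use the Rayleigh quotient with $m=2$ and the pole $\mathrm i\beta$, $\beta>0$. The nodes are $\pm\theta$ for some $\theta>0$. For $\tau=2\arctan(\theta/\beta)/\theta$ the interpolant is $r=(\beta-\mathrm i\lambda)/(\beta+\mathrm i\lambda)$, and so $\mu_k=\mu_0$ for all $k$. This step size is less than $2/\beta$ and can be arbitrarily small.

## Appendix A. A lower bound for divided differences of the exponential

Let $(t_0,\dots,t_j)$ be uniformly distributed on the standard simplex. The Hermite-Genocchi formula reads
$$f[x_0,\dots,x_j]=\frac{(-\mathrm i\tau)^j}{j!}\,I_j(x),\qquad I_j(x)=\mathbb E\exp\Big(-\mathrm i\tau\sum_{i}t_ix_i\Big).\tag{A.1}$$

**Proposition A.1.** *If $8\tau\le j+2$ and $x\in[-1,1]^{j+1}$, then $|I_j(x)|\ge\mathrm e^{-2\tau}$.*

*Proof.* We use an induction on ratios, a device familiar from zero-free regions of partition functions [SS05]. We claim that, for $8\tau\le j+2$,
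$$I_j(x)\ne0\quad\text{and}\quad|I_{j+1}(x,y)|\le2|I_j(x)|\qquad\text{for all }x\in[-1,1]^{j+1},\ y\in[-1,1].\tag{A.2}$$
The variance of $\sum t_ix_i$ is at most $1/(j+2)$. Thus $|I_j|\ge1-\tau^2/(2j+4)$, and since $|I_{j+1}|\le1$, (A.2) holds for all large $j$.

Differentiating $f[x_0+s,\dots,x_j+s]=\mathrm e^{-\mathrm i\tau s}f[x_0,\dots,x_j]$ at $s=0$ gives
$$I_j(x)=\frac1{j+1}\sum_{i=0}^jI_{j+1}(x,x_i).$$
With the recurrence for divided differences, this yields
$$I_j(x)-I_{j+1}(x,y)=\frac{-\mathrm i\tau}{(j+1)(j+2)}\sum_{i=0}^j(x_i-y)\,I_{j+2}(x,y,x_i).$$
If (A.2) holds for $j+1$, the right-hand side has modulus at most $\frac{4\tau}{j+2}|I_{j+1}(x,y)|\le\frac12|I_{j+1}(x,y)|$. This proves (A.2) for $j$, and the claim follows by downward induction.

Finally, for $0\le s\le1$,
$$\Big|\frac{\mathrm d}{\mathrm ds}I_j(sx)\Big|=\frac{\tau}{j+1}\Big|\sum_ix_i\,I_{j+1}(sx,sx_i)\Big|\le2\tau\,|I_j(sx)| .$$
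Since $I_j(0)=1$, the assertion follows. ∎

## Appendix B. Auxiliary estimates for small steps

*Proof of Proposition 5.4.* Let $\zeta\in\mathbb R^m$ collect the zeros of $\omega\chi$. The coefficients of $g$ depend smoothly on $\zeta$. At $\zeta=0$ we have $p=P$ and
$$g=\omega_\infty E/x^m=\varepsilon|c|\,x^v+O(x^{v+1}).$$
Choose a closed disc about $0$ on which $Q\bar Q\ne0$ and $|E/(Q\bar Q)|<1/2$. For small $\zeta$, the function $Y=\omega\chi g/(Q\bar Q)$ satisfies $|Y|\le1/2$ on this disc. Hence
$$\psi=\chi\cdot\frac{g}{Q\bar Q}\,\frac{\log(1+Y)}{Y}\tag{B.1}$$
is analytic and uniformly bounded there, and depends smoothly on $\zeta$. For real arguments, $\mathrm e^{\omega\psi}=1+Y=|r|^2$. At $\zeta=0$ we have $\psi=\varepsilon|c|x^M+O(x^{M+1})$, so (a) follows by continuity.

In (b) we may assume $F(0)=0$, because $\deg g<d$. As $\delta\to0$, the coefficients of $F$ then tend uniformly to those of $x^N$. Thus $(gF)[\theta,x]$ tends uniformly to the coefficient of $x^d$ in $\omega_\infty x^{N-m}E$. This coefficient is $\varepsilon|c|$, which proves (b).

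The first part of (c) follows from compactness. If $v=0$, the factor following $\chi$ in (B.1) is $\varepsilon|c|+O(\delta)$, and $|\chi|\le(2\delta)^d$. This proves the second part.

It remains to treat the Lanczos method with even $m$ and $\beta:=b-a\le1/(3m)$. Here $M=N=m$ and $\varepsilon=-(-1)^{m/2}$. The function $D$ of (4.3), with $\tau=1$, is
$$D(z)=-\frac{\varepsilon}{m!}\,\mathbb E\exp\Big(\mathrm i\sum_{j=1}^mt_j(z-\theta_j)\Big).$$
Fix $x\in[a,b]$. Then $|m!\,D(x)+\varepsilon|\le\beta$, and $|m!\,D^{(j)}(x)|\le1$ for all $j$.

Let $F$ be either $\chi$, or a polynomial as in (b) normalized by $F(x)=0$. In both cases
$$|F^{(m-j)}(x)|\le\frac{m!}{j!}\beta^j\quad(1\le j\le m),\qquad|F(z)|\le(2\beta)^m\quad(|z-x|\le\beta).$$
Leibniz' rule gives
$$|(DF)^{(m)}(x)+\varepsilon|\le\beta+\sum_{j\ge1}\frac{(m\beta)^j}{j!^2}\le0.53 .\tag{B.2}$$

On the disc $|z-x|\le\beta$, the functions $DF$ and $\bar DF$ are bounded by $B=(2\beta)^m\mathrm e^\beta/m!\le0.07$. By Cauchy's estimate, an analytic function bounded by $B^2$ on this disc has an $m$-th derivative at $x$ of modulus at most
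$$m!\,\beta^{-m}B^2=\frac{(4\beta)^m\mathrm e^{2\beta}}{m!}\le0.32 .$$
This applies to $\chi D\bar DF$. By (4.3) and (B.2),
$$\varepsilon(gF)^{(m)}(x)\ge2\cdot0.47-0.32>0.6 .$$
The left-hand side does not depend on the additive constant in $F$. So (b) follows from the mean value theorem for divided differences.

Finally, $\psi=\log(1-\chi D)+\log(1-\chi\bar D)$ is analytic and uniformly bounded within distance $\beta$ of $[a,b]$. Since $|\log(1-w)+w|\le|w|^2$ for $|w|\le1/2$, the same estimates give
$$\varepsilon\psi^{(m)}(x)\ge2\cdot0.47-2\cdot0.32=0.3 .$$
This proves (a). ∎
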